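# Noncommutativity Costs at Most One Nat in Matrix Learning from Expert Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

Gong, Li, Wang and Zhang extended a parameter-free regret bound for Learning from Expert Advice (LEA) from probability vectors to density matrices, using a trace inequality suited to their potential function. We ask how much noncommutativity costs when the cost is measured in relative entropy and nothing is assumed about the algorithm.

We prove that it costs at most one nat. Let $\psi$ be any nondecreasing function such that the anytime regret bound $\sqrt T\,\psi(\mathrm{KL}(u\|\mathrm{uniform}))$ is achievable in vector LEA for every number of experts. Then $\sqrt T\,\psi(S(X\|d^{-1}I_d)+1)$ is achievable in matrix LEA, with no multiplicative loss and no remainder term. The proof rests on a coupling: once the eigenvalues are multiplied by an independent lognormal variable, a small matrix perturbation can be reproduced by a scalar martingale step without loss of length.

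We also determine the order of the gap between the two minimax regrets at a known horizon. It is $\Theta(\sqrt{T/\log d})$, uniformly over $d\ge2$ and $T\gtrsim\log^2d$. In the same range, $d$-dimensional matrix LEA is no harder than vector LEA with $O(d)$ experts.

## 1 Introduction

Many matrix online learning algorithms arise by applying a vector algorithm to eigenvalues. The basic example is the Matrix Multiplicative Weight Update (MMWU) [19], which solves the following problem.

**Definition 1 (Matrix and vector LEA).** Let $\Delta_{d\times d}$ be the set of $d\times d$ density matrices. In round $t$ the learner predicts $X_t\in\Delta_{d\times d}$ and then observes a Hermitian $G_t$ with $\|G_t\|_{\rm op}\le1$. Its regret against $X\in\Delta_{d\times d}$ is
$$\mathrm{Reg}_T(X)=\sum_{t=1}^T\langle G_t,X_t-X\rangle .$$
Vector LEA is the diagonal case, with predictions in the simplex $\Delta_N$ and losses in $[-1,1]^N$. A bound is *anytime* if one algorithm satisfies it for all $T\ge1$.

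Gong, Li, Wang and Zhang [6] give the anytime bound $\sqrt T\,(\sqrt{8S}+6+2\sqrt2)$, where $S=S(X\|d^{-1}I_d)$ is the quantum relative entropy. They lift a particular vector potential through a one-sided Jensen's trace inequality, and they show that this inequality fails for some convex potentials. Since entropy is the only parameter of the comparator in such a bound, it is a natural unit in which to price that failure. This suggests two questions.

**(A) Instance-dependent bounds.** A vector algorithm need not come from a potential that lifts, or from any potential.

> *How much must be added to the relative entropy for every such vector guarantee to hold for matrices, with its constants unchanged?*

**(B) Minimax regret.** The two problems share the leading term $\sqrt{2T\log d}$, so any difference between them is of lower order.

> *How large is the difference, and how many classical experts suffice to match a $d$-dimensional quantum system?*

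### 1.1 Our results

**Theorem 2 (Informal, see Theorem 12).** *Let $\psi$ be nondecreasing. Suppose that for every $N$, vector LEA admits the anytime bound $\sqrt T\,\psi(\mathrm{KL}(u\|N^{-1}\mathbf 1))$. Then for every $d$, matrix LEA admits the anytime bound*
$$\mathrm{Reg}_T(X)\le\sqrt T\,\psi\big(S(X\|d^{-1}I_d)+1\big).$$

Vector bounds of this form are known with $\psi(s)=O(\sqrt{1+s})$ [12], so Theorem 2 recovers the rate of [6]. It also applies to every improvement of those bounds. For example, if $\psi(s)=a\sqrt s+b$, the matrix bound exceeds the vector bound by at most $\frac a2\sqrt{T/S}$, so both $a$ and $b$ survive as $S\to\infty$. In the other direction, an impossibility result for matrices gives one for vectors. The theorem concerns achievability: unlike [6], we make no claim of computational efficiency.

For question (B), let $V_T^{\rm mat}(d)$ and $V^{\rm vec}_T(d)$ be the minimax regrets against the best comparator when $T$ is known.

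**Theorem 3 (Informal, see Theorem 17).** *There is an absolute constant $K$ such that, for all $d\ge2$ and $T\gtrsim\log^2d$,*
$$V^{\rm mat}_T(d)-V^{\rm vec}_T(d)=\Theta\big(\sqrt{T/\log d}\big),\qquad V^{\rm mat}_T(d)\le V^{\rm vec}_T(Kd).$$

Adding one nat to $\log d$ changes $\sqrt{2T\log d}$ by $\Theta(\sqrt{T/\log d})$. At a known horizon, noncommutativity therefore costs a constant number of nats, and this cost does not vanish as $d$ grows. The lower bound holds against the exact vector minimax value, for which no general formula is known.

### 1.2 Overview of techniques

**Moving the comparator.** The worst-case regret of a vector algorithm is a convex function of the comparator. If the comparator takes a symmetric random step, one more round raises this function, on average, by at least the $L_1$ length of the step. We want the same property for matrices and the trace norm.

**The obstacle.** An off-diagonal perturbation of size $h$ moves simple eigenvalues by only $O(h^2)$. A scalar step that follows the eigenvalues is therefore much too short.

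**Lognormal smoothing.** We replace each eigenvalue $x$ by a population of experts with weights $xZ$, where $Z$ is lognormal and $\mathbb EZ=\mathbb E[Z\log Z]=1$. This adds exactly one nat. The population now has a density, and the $O(h^2)$ repulsion between eigenvalues leaves room for every expert to take a step of order $h$. We show that these steps recover the whole trace norm.

**Removing the discretization error.** Averaging over $\log T$ turns the resulting small-step inequality into a differential inequality for one regularizer. That inequality integrates exactly to steps of any size.

**The minimax gap.** We show that near the end of an optimal vector game, the two leading experts are close with constant probability. A matrix adversary profits by rotating their span.

### 1.3 Related works

**The free matrix lunch.** Warmuth [20] asked when matrix algorithms inherit vector guarantees. Positive answers are known for particular algorithms and geometries, including density matrix prediction [10], online PCA [13], Schatten norms [9] and parameter-free LEA [6]. Kumar and Meka [11] recently extended the Golden–Thompson inequality to all functions with convex second derivative. Their theorem yields the inequality of [6] for convex functions in that class, including the even monomials conjectured there. These results lift specified potentials or regularizers, whereas Theorem 2 starts from the guarantee alone.

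**Regularizers from guarantees.** Extracting a regularizer from learnability is the idea behind the universality of mirror descent [17]. Achievable comparator-dependent bounds are studied in [5], and our prediction rule is a relaxation in the sense of [15]. Harvey, Liaw, Perkins and Randhawa [8] found that the erfi potential can be discretized without loss; Lemma 15 is a dual, multidimensional version of that phenomenon.

**Minimax values.** For $d=2$, the vector value is asymptotic to $\sqrt{2T/\pi}$ [4], while the matrix game is a Euclidean ball game with value $\sqrt T$ [2]. For large $d$, MMWU and the random-loss adversary of [3] bound the gap by $O(\sqrt{T/\log d}\,\log\log d)$ at long horizons. Our upper bound removes the last factor by combining [11] with Pinelis's comparison inequality [14]. We know of no earlier lower bound of the matching order.

### 1.4 Outlook

**The best shift.** We do not know the smallest constant that can replace $1$ in Theorem 2, or whether it is positive. Theorem 3 establishes a positive cost only at a known horizon.

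**Computation.** It is open whether the transfer can preserve the running time of the vector algorithm.

### 1.5 Roadmap

Section 2 collects known tools and Section 3 constructs the coupling. Sections 4 and 5 prove Theorems 2 and 3, respectively.

## 2 Preliminaries

**Notations.** We write $\|\cdot\|_{\rm tr}$ for the trace norm, $\lambda_i(X)$ for eigenvalues, $\gamma$ for a standard normal variable, and $Q(y)=\mathbb P(\gamma\ge y)$. Algorithms are deterministic, which loses nothing because losses are linear.

**Convex order.** Let $\mathcal P$ be the set of laws on $[0,\infty)$ with mean one. We write $\mu\preceq\nu$ if $\int f\,d\mu\le\int f\,d\nu$ for all convex $f$. When the means agree, it suffices to test $f(x)=(x-a)_+$ for $a\in\mathbb R$.

For $u\in\Delta_N$, let $\mu_u\in\mathcal P$ be the law of $Nu_J$, with $J$ uniform on $[N]$. Then $\mathrm{KL}(u\|N^{-1}\mathbf 1)=\int x\log x\,d\mu_u$.

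**Lemma 4 (Strassen [18]).** *If $\mu\preceq\nu$, there are $\zeta\sim\mu$ and $\xi\sim\nu$ with $\mathbb E[\xi\mid\zeta]=\zeta$.*

The next three results are used only in Section 5.

**Lemma 5 (Minimax representation [1]).** *For an adapted Hermitian sequence $(D_t)$ with $\|D_t\|_{\rm op}\le1$, put*
$$m_t=\lambda_{\max}(\mathbb E_{t-1}D_t),\qquad M_t=\sum_{s\le t}(D_s-m_sI).$$
*Then $V_T^{\rm mat}(d)$ is the supremum of $\mathbb E\lambda_{\max}(M_T)$ over all filtrations and all such sequences. Restricting to diagonal sequences gives $V_T^{\rm vec}(d)$.*

**Lemma 6 (Kumar–Meka [11, Theorem 9]).** *Let $A=\sum_ia_iu_iu_i^*$ and $B=\sum_jb_jv_jv_j^*$ be Hermitian eigen-decompositions. If $f\in C^2(\mathbb R)$ and $f''$ is convex, then*
$$\operatorname{tr}f(A+B)\le\sum_{i,j}|u_i^*v_j|^2f(a_i+b_j).$$

**Lemma 7 (Pinelis [14]).** *If $\xi$ has mean zero and takes values in an interval of length $2$, then $\mathbb E(\xi-a)_+^5\le\mathbb E(\gamma-a)_+^5$ for all real $a$.*

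## 3 A Lossless Coupling for the Trace Norm

We first describe the scalar moves that will stand in for matrix perturbations.

**Definition 8 (Step).** A *step* from $\mu\in\mathcal P$ to $(\mu_+,\mu_-)\in\mathcal P^2$ consists of random variables $\xi\sim\mu$ and $\sigma\ge0$, and random signs $\omega,\epsilon$, such that:

1. $\omega$ is uniform and independent of $(\xi,\sigma)$;
2. $\mathbb E[\epsilon\mid\xi,\sigma]=0$;
3. the law of $\xi'=\xi+\epsilon\sigma$ given $\omega$ is $\preceq\mu_\omega$.

The *size* of the step is $\mathbb E\sigma$.

The sign $\omega$ is shared by the whole population, while $\epsilon$ belongs to an individual expert.

**Example 9 (The spectrum alone is not enough).** Let $X=\frac12\operatorname{diag}(1+a,1-a)$ with $0<a<1$, and let $Y=\frac12\begin{pmatrix}0&1\\1&0\end{pmatrix}$. The eigenvalues of $2(X\pm hY)$ are $1\pm\sqrt{a^2+h^2}$. A step between the corresponding spectral laws must have $\sigma\le\sqrt{a^2+h^2}-a=O(h^2)$, although $\|hY\|_{\rm tr}=h$.

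To repair this, put $Z=\exp(\sqrt2\gamma-1)$ and define
$$\nu_X=\text{the law of }\ d\,\lambda_J(X)\,Z,$$
where $J$ is uniform on $[d]$ and independent of $Z$. Since $\mathbb EZ=\mathbb E[Z\log Z]=1$, we have $\nu_X\in\mathcal P$ and
$$\int x\log x\,d\nu_X=S(X\|d^{-1}I_d)+1. \tag{1}$$

### 3.1 Two eigenvalues

Let $k$ be the normal density with mean $1$ and variance $2$. For $x>0$, the density of $xZ$ is
$$p_x(a)=xa^{-2}k(\log(a/x)).$$
Put $f_a(x)=\mathbb E(xZ-a)_+$. For $a>0$ we have $f_a'(x)=\int_{\log(a/x)}^\infty k$. Hence, for $x>x'>0$,
$$D_{x,x'}(a):=\frac{f_a'(x)-f_a'(x')}{x-x'}=\frac1{x-x'}\int_{\log(a/x)}^{\log(a/x')}k(y)\,dy>0. \tag{2}$$
This measures the variance that repulsion between $x$ and $x'$ makes available at position $a$. The next lemma divides it between the two populations.

**Lemma 10.** *For $x>x'>0$, there are continuous functions $s,s'\ge0$ on $(0,\infty)$ such that*
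$$s^2p_x+s'^2p_{x'}\le2D_{x,x'}\qquad\text{and}\qquad\mathbb Es(xZ)+\mathbb Es'(x'Z)\ge2 .$$

*Proof.* Put $\delta=\frac12\log(x/x')$ and $w=\min\{\delta,\sqrt{12}\}$. Define $s$ and $s'$ by
$$s(a)^2p_x(a)=\frac2{x-x'}\int_0^wk(\log(a/x)+r)\,dr,$$
$$s'(a)^2p_{x'}(a)=\frac2{x-x'}\int_0^wk(\log(a/x')-r)\,dr.$$
These integrals cover nonoverlapping parts of the interval in (2), whose length is $2\delta$. This proves the first inequality.

For the second, use $\int\sqrt{k(y)k(y+r)}\,dy=e^{-r^2/16}$ and apply Jensen's inequality twice:
$$\begin{aligned}
\mathbb Es(xZ)&=\sqrt{\frac{2xw}{x-x'}}\int\Big(k(y)\,\frac1w\int_0^wk(y+r)\,dr\Big)^{1/2}dy\\
&\ge\sqrt{\frac{2xw}{x-x'}}\;\frac1w\int_0^we^{-r^2/16}\,dr\ \ge\ \sqrt{\frac{2xw}{x-x'}}\,e^{-w^2/48}.
\end{aligned}$$
The same bound holds for $s'$, with $x'$ in the numerator. Since $(\sqrt x+\sqrt{x'})^2/(x-x')=\coth(\delta/2)$, it remains to prove
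$$we^{-w^2/24}\coth(\delta/2)\ge2. \tag{3}$$

If $\delta\ge\sqrt{12}$, the left side exceeds $\sqrt{12/e}>2$. Otherwise $w=\delta=2y$ with $y^2\le3$. The partial fraction expansion
$$\frac1{\sinh^2y}=\frac1{y^2}+2\sum_{n\ge1}\frac{y^2-\pi^2n^2}{(y^2+\pi^2n^2)^2}\ge\frac1{y^2}-\frac13$$
gives $y^2\coth^2y\ge1+2y^2/3$. This is at least $e^{y^2/3}$, because $e^v\le1+2v$ on $[0,1]$. Taking square roots proves (3). ∎

### 3.2 Main result

**Theorem 11 (Main technical result).** *Let $X\in\Delta_{d\times d}$, and let $Y$ be Hermitian with trace zero.*

1. *Whenever $h>0$ and $X\pm hY\in\Delta_{d\times d}$, there is a step from $\nu_X$ to $(\nu_{X+hY},\nu_{X-hY})$.*
2. *Suppose $X$ is positive definite with distinct eigenvalues, and let $\kappa<1$. For all sufficiently small $h>0$, there is such a step of size at least $\kappa h\|Y\|_{\rm tr}$.*

*Proof.* Work in a basis where $X=\operatorname{diag}(x_1,\dots,x_d)$. We construct $\xi$ and $\sigma$ without the normalizing factor $d$, so the size of the step will be $d\,\mathbb E\sigma$. Take $J,Z,\omega$ independent and put $\xi=Zx_J$.

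The diagonal of a Hermitian matrix is majorized by its spectrum, and $f_a$ is convex. Therefore
$$\sum_if_a(x_i+\omega hY_{ii})\le\operatorname{tr}f_a(X+\omega hY)\qquad\text{for all }a\in\mathbb R. \tag{4}$$
So $\sigma=hZ|Y_{JJ}|$ and $\xi'=Z(x_J+\omega hY_{JJ})$ define a step. This proves part 1, and also part 2 when $Y$ is diagonal. Assume from now on that $Y$ is not diagonal.

**Construction.** For each pair $i\ne j$, let $s_{ij}$ and $s_{ji}$ be the functions that Lemma 10 attaches to $x_i$ and $x_j$, respectively. Write $D_{ij}$ for the divided difference in (2). Choose a continuous, compactly supported $\chi:(0,\infty)\to[0,1)$, and set
$$\varphi_i(a)=\chi(a)^2\sum_{j\ne i}|Y_{ij}|^2s_{ij}(a)^2,\qquad \sigma=h\sqrt{Z^2Y_{JJ}^2+\varphi_J(\xi)} .$$
Given $(J,Z,\omega)$, draw the sign $\epsilon$ with mean $\omega hZY_{JJ}/\sigma$, or uniformly if $\sigma=0$. The first two conditions of Definition 8 hold. Moreover,
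$$\xi'=Z(x_J+\omega hY_{JJ})+h\eta,$$
where, given $(J,Z,\omega)$, the noise $\eta$ is centered with variance $\varphi_J(\xi)$. This noise is uniformly bounded and vanishes unless $\xi\in\operatorname{supp}\chi$. Its conditional law is continuous in $Z$ and does not depend on $h$.

**Size.** Put $\alpha_{ij}=\mathbb Es_{ij}(x_iZ)$ for $i\neq j$, and $\alpha_{ii}=1$. Monotone convergence and Jensen's inequality for the Euclidean norm give
$$\lim_{\chi\uparrow1}\frac{d\,\mathbb E\sigma}{h}\ge\sum_i\Big(\sum_j\alpha_{ij}^2|Y_{ij}|^2\Big)^{1/2}. \tag{5}$$
Define $L_{ij}=\frac{2\alpha_{ij}}{\alpha_{ij}+\alpha_{ji}}Y_{ij}$. Then $Y=(L+L^*)/2$, and Lemma 10 gives $|L_{ij}|\le\alpha_{ij}|Y_{ij}|$. The trace norm of a matrix is at most the sum of the Euclidean norms of its rows. Hence the right side of (5) is at least $\|L\|_{\rm tr}\ge\|Y\|_{\rm tr}$. We can thus fix $\chi$, independently of $h$, so that $d\,\mathbb E\sigma\ge\kappa h\|Y\|_{\rm tr}$.

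**Convex order.** Fix $\omega$. The means agree, so we must show that, for small $h$,
$$d\,\mathbb E[(\xi'-a)_+\mid\omega]\le\operatorname{tr}f_a(X+\omega hY)\qquad\text{for all }a\in\mathbb R. \tag{6}$$
Let $\mathcal K\subset(0,\infty)$ be a compact interval whose interior contains $\operatorname{supp}\chi$. For small $h$, the noise never moves a point across any $a\notin\mathcal K$. For those $a$, (6) reduces to (4).

Now let $a\in\mathcal K$. Every bounded centered variable $\eta$ satisfies
$$\int_{\mathbb R}\mathbb E[(v+\eta)_+-v_+]\,dv=\tfrac12\mathbb E\eta^2,$$
and the integrand vanishes for $|v|>\|\eta\|_\infty$. Substitute $Z(x_i+\omega hY_{ii})=a+hv$. By continuity of the densities and of the noise law, uniformly on $\mathcal K$,
$$d\,\mathbb E[(\xi'-a)_+\mid\omega]=\sum_if_a(x_i+\omega hY_{ii})+\frac{h^2}2\sum_i\varphi_i(a)p_{x_i}(a)+o(h^2).$$

On the other side, the eigenvalues of $X+\omega hY$ are
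$$x_i+\omega hY_{ii}+h^2\sum_{j\ne i}\frac{|Y_{ij}|^2}{x_i-x_j}+O(h^3).$$
Thus, again uniformly on $\mathcal K$,
$$\operatorname{tr}f_a(X+\omega hY)=\sum_if_a(x_i+\omega hY_{ii})+h^2\sum_{i<j}|Y_{ij}|^2D_{ij}(a)+O(h^3).$$

By Lemma 10,
$$\tfrac12\sum_i\varphi_ip_{x_i}\le(\max\chi)^2\sum_{i<j}|Y_{ij}|^2D_{ij}.$$
Here $\max\chi<1$, and the last sum has a positive minimum on $\mathcal K$. This margin absorbs both error terms, which proves (6). ∎

## 4 Algorithm and Analysis

We state the transfer for any bound that depends on the comparator through the law of its weights.

**Theorem 12 (Main).** *Let $r:\mathcal P\to[0,\infty]$ be nondecreasing in the convex order. Suppose that for every $N$, some vector LEA algorithm satisfies*
$$\mathrm{Reg}_T(u)\le\sqrt T\,r(\mu_u)\qquad\text{for all }T\ge1,\ u\in\Delta_N .$$
*If $X\mapsto r(\nu_X)$ is bounded on $\Delta_{d\times d}$, then some matrix LEA algorithm satisfies*
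$$\mathrm{Reg}_T(X)\le\sqrt T\,r(\nu_X)\qquad\text{for all }T\ge1,\ X\in\Delta_{d\times d}.$$

By (1), Theorem 2 is the case $r(\mu)=\psi(\int x\log x\,d\mu)$.

### 4.1 From vector algorithms to functions of laws

Let $R_{T,N}(u)$ be the supremum of $\mathrm{Reg}_T(\pi u)$ for the $N$-expert algorithm, over all loss sequences and all coordinate permutations $\pi$. This function is convex and symmetric, and $0\le R_{T,N}(u)\le\sqrt T\,r(\mu_u)$.

If $u'\in\Delta_N$ is a finitely supported random vector with mean $u$, then
$$\mathbb ER_{T+1,N}(u')\ge R_{T,N}(u)+\min_{p\in\mathbb R^N}\mathbb E\|u'-p\|_1. \tag{7}$$
Indeed, take a sequence and a permutation that nearly attain $R_{T,N}(u)$, and let $p$ be the algorithm's next prediction. Appending the loss $\operatorname{sign}(p-\pi u')$ raises the regret against $\pi u'$ by $\|p-\pi u'\|_1$. Regret is affine in the comparator, so averaging gives (7).

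For $u\in\Delta_n$ and $n\mid N$, let $u^{[N]}$ be obtained by splitting each coordinate into $N/n$ equal parts. This preserves $\mu_u$. Define
$$R_T(\mu)=\sup_{n\ge1}\ \sup_{u\in\Delta_n:\ \mu_u\preceq\mu}\ \limsup_{m\to\infty}R_{T,m!}\big(u^{[m!]}\big).$$
Then $0\le R_T(\mu)\le\sqrt T\,r(\mu)$.

**Lemma 13.** *If there is a step of size $s$ from $\mu$ to $(\mu_+,\mu_-)$, then*
$$\frac{R_T(\mu_+)+R_T(\mu_-)}2\ge R_T(\mu),\qquad\frac{R_{T+1}(\mu_+)+R_{T+1}(\mu_-)}2\ge R_T(\mu)+s .$$

*Proof.* Fix $u\in\Delta_n$ with $\mu_u\preceq\mu$. By Lemma 4, we can adjoin to the step a uniform index $J\in[n]$ with $\mathbb E[\xi\mid J]=nu_J$. Choose it conditionally independent of the other variables given $\xi$. In particular, $J$ is independent of $\omega$.

For each $(j,\omega)$, divide the conditional law of $\xi'$ into $b$ quantile blocks of equal probability. Define a random $u'\in\Delta_{nb}$ as follows. Draw $\omega$, and fill the $j$-th group of $b$ coordinates with the corresponding block means, divided by $nb$ and placed in uniformly random order. Then $\mathbb Eu'=u^{[nb]}$, and conditional Jensen gives $\mu_{u'}\preceq\mu_\omega$. Up to permutation, $u'$ depends only on $\omega$.

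Since $\epsilon$ is uniform given $(J,\xi,\sigma)$, every function $c$ satisfies $\mathbb E|\xi'-c(J)|\ge\mathbb E\sigma=s$. The block means converge to $\xi'$ in $L_1$. Therefore
$$\min_p\mathbb E\|u'-p\|_1\ge s-o(1)\qquad(b\to\infty).$$

Splitting coordinates preserves all these properties. In dimension $m!$, apply convexity for the first claim and (7) for the second. Take the upper limit in $m$, let $b\to\infty$, and take the supremum over $u$. ∎

### 4.2 The matrix regularizer

Let $\Delta^\circ$ be the set of positive definite density matrices, and put $\rho_T(X)=R_T(\nu_X)$. By Theorem 11(1) and Lemma 13, $\rho_T$ is midpoint convex. It is bounded, so it is convex and continuous on $\Delta^\circ$.

The functions
$$\Psi_n=\frac1{\log n}\sum_{T=1}^nT^{-3/2}\rho_T\qquad(n\ge2)$$
are convex and uniformly bounded. A subsequence therefore converges locally uniformly on $\Delta^\circ$ to a continuous convex function $\Psi$, and
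$$0\le\Psi(X)\le r(\nu_X). \tag{8}$$

**Lemma 14.** *Let $X\in\Delta^\circ$, let $Y$ be Hermitian with trace zero, and put $f(\theta)=\Psi(X+\theta Y)$. For every $c>0$,*
$$f+c^2f''\ge2c\|Y\|_{\rm tr} \tag{9}$$
*in the sense of distributions, on the interval where $X+\theta Y\in\Delta^\circ$.*

*Proof.* By continuity of $\Psi$, we may assume that $X$ has distinct eigenvalues. The discriminant of $X+\theta Y$ is then a nonzero polynomial in $\theta$, so the eigenvalues are distinct for all but finitely many $\theta$.

Put $f_T(\theta)=\rho_T(X+\theta Y)$ and
$$e(\theta,h)=\inf_{T\ge1}\Big[\frac{f_{T+1}(\theta+h)+f_{T+1}(\theta-h)}2-f_T(\theta)\Big].$$
Theorem 11 and Lemma 13 show that $e\ge0$, and that $\liminf_{h\downarrow0}e(\theta,h)/h\ge\|Y\|_{\rm tr}$ for all but finitely many $\theta$.

Take a smooth, compactly supported test function $\phi\ge0$ of integral one. Write $F_T=\int f_T\phi$ and choose $h=c/\sqrt T$. Use Fatou's lemma, expand $\phi(\theta\pm h)$, and recall that $f_T=O(\sqrt T)$. As $T\to\infty$, this gives
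$$F_{T+1}-F_T+\frac{c^2}{2T}\int f_{T+1}\phi''+O(T^{-3/2})\ge\frac{c\|Y\|_{\rm tr}-o(1)}{\sqrt T}.$$
Multiply by $T^{-1/2}$ and sum up to $n$. Summation by parts gives
$$\sum_{T\le n}T^{-1/2}(F_{T+1}-F_T)=\frac12\sum_{T\le n}T^{-3/2}F_T+O(1).$$
Dividing by $\log n$ and passing to the subsequence yields
$$\frac12\int f\phi+\frac{c^2}2\int f\phi''\ge c\|Y\|_{\rm tr}.\qquad∎$$

**Lemma 15 (Steps of any size).** *If $X'\in\Delta^\circ$ is a finitely supported random matrix with mean $\bar X$, then*
$$\big(\mathbb E\Psi(X')\big)^2\ge\Psi(\bar X)^2+\big(\mathbb E\|X'-\bar X\|_{\rm tr}\big)^2 .$$

*Proof.* Put $g=\mathbb E\|X'-\bar X\|_{\rm tr}$ and $F(\theta)=\mathbb E\Psi(\bar X+\theta(X'-\bar X))$, which is defined near $[0,1]$. Averaging (9) gives $F+c^2F''\ge2cg$ for all $c>0$.

Any mollification $\tilde F\ge0$ of $F$ satisfies this inequality pointwise. Optimizing over $c$ gives $\tilde F\tilde F''\ge g^2$, and hence $(\tilde F^2)''\ge2g^2$. In the limit, $F(\theta)^2-g^2\theta^2$ is convex. Its right derivative at $0$ is nonnegative, because Jensen's inequality gives $F(\theta)\ge F(0)\ge0$. Thus $F(1)^2-g^2\ge F(0)^2$. ∎

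### 4.3 The algorithm and its regret bound

For $t\ge0$, define the potential
$$\Phi_t(A)=\sup_{X\in\Delta^\circ}\big[\langle A,X\rangle-\sqrt t\,\Psi(X)\big].$$

**Algorithm 1.** Start from $A_0=0$. In round $t$, predict
$$X_t\in\operatorname*{arg\,min}_{X\in\Delta_{d\times d}}\ \max_{\|G\|_{\rm op}\le1}\big[\langle G,X\rangle+\Phi_t(A_{t-1}-G)\big].$$
After observing $G_t$, set $A_t=A_{t-1}-G_t$.

*Proof of Theorem 12.* We claim that the displayed minimax value is at most $\Phi_{t-1}(A_{t-1})$. By the minimax theorem, it suffices to find a good prediction against each finitely supported law of $G$.

For each value of $G$, choose $X'\in\Delta^\circ$ attaining $\Phi_t(A_{t-1}-G)$ to within $\varepsilon$. Predict $\bar X=\mathbb EX'$, and put $g=\mathbb E\|X'-\bar X\|_{\rm tr}$. Lemma 15 and the Cauchy–Schwarz inequality give
$$\sqrt t\,\mathbb E\Psi(X')\ge\sqrt{t-1}\,\Psi(\bar X)+g .$$
Since $\mathbb E\langle G,\bar X-X'\rangle\le g$, we obtain
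$$\begin{aligned}
\mathbb E\big[\langle G,\bar X\rangle+\Phi_t(A_{t-1}-G)\big]&\le\langle A_{t-1},\bar X\rangle+g-\sqrt t\,\mathbb E\Psi(X')+\varepsilon\\
&\le\Phi_{t-1}(A_{t-1})+\varepsilon .
\end{aligned}$$
Letting $\varepsilon\downarrow0$ proves the claim.

Telescoping from $\Phi_0(0)=0$ gives $\sum_{t\le T}\langle G_t,X_t\rangle+\Phi_T(A_T)\le0$. By (8), every $X\in\Delta^\circ$ therefore satisfies
$$\mathrm{Reg}_T(X)\le\sqrt T\,\Psi(X)\le\sqrt T\,r(\nu_X).$$
For singular $X$, apply this to $X_\varepsilon=(1-\varepsilon)X+\varepsilon d^{-1}I_d$. We have $\nu_{X_\varepsilon}\preceq\nu_X$, and regret is continuous in the comparator, so letting $\varepsilon\downarrow0$ completes the proof. ∎

**Remark 16 (Other divergences and losses).** Since $\mathbb EZ^\alpha=e^{\alpha(\alpha-1)}$, a bound in terms of the Rényi divergence of order $\alpha\in(0,\infty)$ transfers with a shift of $\alpha$ nats. By linearization, the matrix bounds also hold for convex losses whose subgradients have operator norm at most one. This includes online learning of quantum states with the absolute loss [16].

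## 5 Matching Bounds for the Minimax Gap

**Theorem 17.** *There are absolute constants $c,C>0$ and $K\in\mathbb N$ such that, for all $d\ge2$ and $T\ge C\log^2d$,*
$$c\sqrt{\frac T{\log d}}\le V_T^{\rm mat}(d)-V_T^{\rm vec}(d)\le C\sqrt{\frac T{\log d}},\qquad V_T^{\rm mat}(d)\le V_T^{\rm vec}(Kd).$$

Below, $c$ and $C$ are positive absolute constants that may change between occurrences. Define
$$Q(z)=\frac1{2d},\qquad q=z\sqrt T,\qquad\ell=\frac{\sqrt T}z .$$
Then $z>2/3$, $z=\Theta(\sqrt{\log d})$ and $\ell=\Theta(\sqrt{T/\log d})$.

The hazard rate $-Q'(y)/Q(y)$ lies between $y_+$ and $y_++1$. Integrating it gives, for $a\ge0$,
$$e^{-3a-3a^2}\le2d\,Q(z+a/z)\le e^{-a},\qquad e^{a/2}\le2d\,Q(z-a/z)\le e^{3a}, \tag{10}$$
where the lower bound $e^{a/2}$ requires $a\le z^2$.

### 5.1 Upper bound

**Matrix adversaries.** Take any sequence as in Lemma 5. Let $f(x)=\mathbb E(x+\sqrt n\gamma-b)_+^5$, with $n\ge0$ and $b\in\mathbb R$. This function is increasing and convex, and $f''$ is convex.

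Apply Lemma 6 to $M_{t-1}-m_tI$ and $D_t$. Bound each term by its chord as the eigenvalue of $D_t$ ranges over $[-1,1]$, and use $\lambda_{\max}(\mathbb E_{t-1}D_t)=m_t$. Writing $\lambda_i=\lambda_i(M_{t-1})$, we get
$$\begin{aligned}
\mathbb E_{t-1}\operatorname{tr}f(M_t)&\le\sum_i\Big[\frac{1+m_t}2f(\lambda_i+1-m_t)+\frac{1-m_t}2f(\lambda_i-1-m_t)\Big]\\
&\le\sum_i\mathbb E_\gamma f(\lambda_i+\gamma),
\end{aligned}$$
where the last step is Lemma 7. Iterating and using (10) gives, for $t\le T$ and $a\ge0$,
$$\mathbb E\operatorname{tr}\big(M_t-(q-a\ell)I\big)_+^5\le d\,\mathbb E(\sqrt T\gamma-q+a\ell)_+^5\le120\,\ell^5e^{3a}.$$
Consequently,
$$\mathbb E(\lambda_{\max}(M_t)-q)_+\le3\ell,\qquad\mathbb E\,\#\{i:\lambda_i(M_t)\ge q-a\ell\}\le Ce^{3a}. \tag{11}$$
No restriction on the horizon has been used so far, so
$$V_t^{\rm mat}(d)\le(z+3/z)\sqrt t\qquad\text{for every }t. \tag{12}$$

**Independent vector losses.** Let $B_T$ be a sum of $T$ independent signs. Stirling's formula gives the standard estimate $\mathbb P(B_T\ge y\sqrt T)\ge cQ(y)$ for $0\le y\le T^{1/4}$.

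Let $H_N$ be the maximum of $N\ge d$ independent copies of $B_T$. Then $V_T^{\rm vec}(N)\ge\mathbb EH_N$, and $\mathbb E(-H_N)_+\le2^{1-d}\sqrt T\le C\ell$. If $z+a/z\le T^{1/4}$, then (10) gives
$$\begin{aligned}
\mathbb E(q+a\ell-H_N)_+&\le C\ell+\sqrt T\int_0^{z+a/z}e^{-cNQ(y)}\,dy\\
&\le C_1\ell+a\ell\exp\Big(-\frac{cN}{2d}e^{-3a-3a^2}\Big)
\end{aligned}$$
for an absolute constant $C_1$. Taking $a=0$ and $N=d$ yields
$$q-C_1\ell\le V_T^{\rm vec}(d)\le V_T^{\rm mat}(d)\le q+3\ell. \tag{13}$$
Taking $a=C_1+4$ and $N=Kd$, with $K$ large enough, yields $V_T^{\rm vec}(Kd)\ge q+3\ell$. Both choices are allowed when $T\ge C\log^2d$. This proves the two upper bounds in Theorem 17.

### 5.2 Lower bound

Take a diagonal sequence in Lemma 5 whose value is within $\varepsilon\ell$ of $V_T^{\rm vec}(d)$. No constant below depends on the small parameter $\varepsilon$.

As in [7], we may balance the sequence. Moving each coordinate of $D_t$ toward $1$ until its conditional mean equals $m_t$ cannot reduce the value. The diagonal $x(t)$ of $M_t$ is then a martingale, and each of its coordinate increments lies in a predictable interval of length $2$.

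Let $x_{(1)}(t)\ge x_{(2)}(t)$ be the two largest coordinates, and put
$$g_t=x_{(1)}(t)-x_{(2)}(t),\qquad W_t=\sum_ie^{-4(x_{(1)}(t)-x_i(t))/\ell},\qquad r_t=\mathbb E_tx_{(1)}(T)-x_{(1)}(t).$$
Thus $W_t\ge1$ is a weighted count of contenders, and $r_t\ge0$ is what the adversary still expects to gain. For every $\eta\ge8/\ell$,
$$r_t\le\frac{\log W_t}\eta+\frac{\eta(T-t)}2, \tag{14}$$
$$r_t\le\frac{W_t}\eta\exp\Big(2\eta^2(T-t)-\frac{\eta g_t}2\Big). \tag{15}$$
Inequality (14) is the log-sum-exp bound combined with Hoeffding's lemma. For (15), let $j$ be the leader at time $t$ and write
$$x_{(1)}(T)\le x_j(T)+\eta^{-1}\sum_{i\ne j}e^{\eta(x_i(T)-x_j(T))}.$$
Then apply Hoeffding's lemma to the differences, whose increments lie in $[-2,2]$.

**Lemma 18 (A close runner-up).** *There are absolute constants $A,B\ge1$ and $p\in(0,1)$ with the following property. If $n_0=\min\{T,\lceil A\ell^2\rceil\}$ and $T-n_0\le t\le T$, then the event*
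$$E_t=\{g_t\le B\ell,\ W_t\le B\}$$
*has probability at least $2p$.*

*Proof.* Put $A=2C_1+10$ and $t_0=T-n_0$. We first show that
$$\mathbb Er_{t_0}\ge c\ell. \tag{16}$$
If $t_0>0$, then (12) and (13) give
$$\mathbb Er_{t_0}\ge z(\sqrt T-\sqrt{t_0})-(C_1+4)\ell\ge\ell .$$
If $t_0=0$, use instead $V_T^{\rm vec}(d)\ge\mathbb E|B_T|\ge c\sqrt T$.

Next, for $t_0\le t\le T$, we have
$$W_t\le e^{4(q-x_{(1)}(t))_+/\ell}\,W_t',\qquad W'_t=\sum_i\min\{1,e^{4(x_i(t)-q)/\ell}\},$$
and (11) gives $\mathbb EW_t'\le C$. Hence (14), with $\eta=8/\ell$, gives
$$\mathbb Er_t\le\tfrac12\mathbb E(q-x_{(1)}(t))_++C\ell .$$
On the other hand, (11) and (13) give $\mathbb E(q-x_{(1)}(t))_+\le C\ell+\mathbb Er_t$. Combining these, we obtain
$$\mathbb E|x_{(1)}(t)-q|\le C\ell,\qquad\mathbb E\log W_t\le C. \tag{17}$$
Using (14) again, with $\eta=8\sqrt{1+\log W_t}/\ell$, shows that $\mathbb Er_t^2\le C\ell^2$.

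By (16) and the Paley–Zygmund inequality, $r_{t_0}\ge c\ell$ with probability at least $c$. By (17) and Markov's inequality, we may also require $W_{t_0}\le C$ and $x_{(1)}(t_0)\ge q-C\ell$, losing at most half of this probability. On the resulting event, (15) with $\eta=8/\ell$ forces $g_{t_0}\le C\ell$.

So with probability at least $c$, two coordinates are at least $q-C\ell$ at time $t_0$. By Chebyshev's inequality, with conditional probability at least $1/2$, neither is lower by more than $2\sqrt{n_0}$ at time $t$. Thus $\mathbb P(x_{(2)}(t)\ge q-C\ell)\ge c$. A final application of (17) and Markov's inequality proves the lemma. ∎

**Rotating the leaders.** On the span of the two leading coordinates, $M_t$ is a multiple of the identity plus a traceless matrix $P$ with $P^2=(g_t/2)^2I$. On this span, choose a Hermitian $U$ with $U^2=I$ and $UP=-PU$. Extend it by zero, and play $\pm U$ with a uniform sign.

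This move has mean zero, and $(P\pm U)^2=P^2+I$. It is the orthogonal move of the ball game [2]. Repeating it $n$ times raises the largest eigenvalue by exactly
$$\sqrt{g_t^2/4+n}-g_t/2. \tag{18}$$

*Proof of the lower bound in Theorem 17.* Put $\theta=p/128$. Fix an absolute constant $\delta\in(0,\theta]$ so small that
$$2\delta(\log B+1)\le\frac\theta4,\qquad Be^{2-\theta/(4\delta)}\le\frac\delta{2(B+1)} .$$
The assumption on $T$ lets us take $\ell\ge1/\delta$. Put $m=\lceil\delta^2\ell^2\rceil$ and $t=T-m$. Then $\delta\ell\le\sqrt m\le2\delta\ell$ and $m\le n_0$. We use (14) and (15) with $\eta=1/\sqrt m\ge8/\ell$. By Lemma 18, one of the following two cases occurs.

**Case 1: $E_t\cap\{g_t>\theta\ell\}$ has probability at least $p$.** On this event, rotate the leaders during the last $m$ rounds. Elsewhere, keep the diagonal sequence. By (18), rotation gains at least
$$\frac m{g_t+\sqrt m}\ge\frac m{(B+1)\ell}.$$
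By (15) and the choice of $\delta$, the forgone gain $r_t$ is at most half of the last quantity. Therefore
$$V_T^{\rm mat}(d)\ge V_T^{\rm vec}(d)-\varepsilon\ell+\frac{p\delta^2\ell}{2(B+1)} .$$

**Case 2: $E_t\cap\{g_t\le\theta\ell\}$ has probability at least $p$.** On this event, rotate the leaders for $n=\lceil\theta^2\ell^2\rceil$ rounds after time $t$. Elsewhere, keep the diagonal sequence. Pad both with zero rounds to horizon $T+n$. Rotation gains at least $\theta\ell/2$ by (18), while $r_t\le\theta\ell/4$ by (14). Hence
$$V_{T+n}^{\rm mat}(d)\ge V_T^{\rm vec}(d)-\varepsilon\ell+p\theta\ell/4 .$$

It remains to remove the extra rounds. In Lemma 5, retain a uniformly random set of $T$ of the $T+n$ rounds, and keep the omitted rounds in the filtration. Convexity and homogeneity of $\lambda_{\max}$ give $V_T^{\rm mat}(d)\ge\frac T{T+n}V_{T+n}^{\rm mat}(d)$. By (12) and $n\le2\theta^2\ell^2$,
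$$V_{T+n}^{\rm mat}(d)-V_T^{\rm mat}(d)\le\frac nTV_T^{\rm mat}(d)\le16\theta^2\ell=p\theta\ell/8 .$$

In both cases $V_T^{\rm mat}(d)-V_T^{\rm vec}(d)\ge(c-\varepsilon)\ell$. Letting $\varepsilon\downarrow0$ completes the proof. ∎
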